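# Initial regularization and the limits of one-pass stochastic gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kahalé (2026) showed that regularizing the first steps of stochastic gradient descent (SGD) yields an excess risk as small as $n^{-3+\epsilon}$ in noiseless least-squares regression with $n$ samples. We determine how far one-pass gradient methods can improve on this when the features have bounded kurtosis, as Gaussian features do. For capacity parameter $\alpha>1$, source parameter $r$ and $\beta=2r+1$, the optimal rate among methods with data-independent coefficients is
$$n^{-\min\{\alpha\beta,\ 2\alpha,\ 2\beta,\ 5-2/\alpha\}}.$$
The bounds match up to a constant when $\alpha\ne2$, and up to a polylogarithmic factor when $\alpha=2$. Thus $n^{-5+\epsilon}$ is attainable for large $\alpha$ and $r$, whereas $n^{-5}$ is not. The upper bound combines initial regularization with $O(\log n)$ momentum vectors. The lower bound allows arbitrary step sizes, weight decay, momentum and averaging. Up to a polylogarithmic factor, it holds on one explicit Gaussian distribution, even for methods tuned to that distribution. For $\alpha<2$, our method is minimax optimal among all estimators. We also determine the optimal rate in the noisy case.

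Keywords: stochastic gradient descent, noiseless model, momentum, lower bounds, least-squares

## 1 Introduction

How accurately can a linear model be fitted if each observation is used for one gradient step and then discarded? Let $(x,y)$ be a random pair in $\mathcal H\times\mathbb R$, where $\mathcal H$ is an infinite-dimensional separable real Hilbert space. We observe independent copies $(x_t,y_t)$, $0\le t<n$, and seek an approximate minimizer of $L(\theta)=\frac12E[(y-\langle x,\theta\rangle)^2]$. The difficulty of the problem is described by a capacity parameter $\alpha$ and a source parameter $r$, defined in Section 2. We write $\beta=2r+1$.

In the noiseless case, the known rates for constant-step-size SGD are slower than $n^{-2}$ (Berthier, Bach and Gaillard 2020; Varre, Pillaud-Vivien and Flammarion 2021). Kahalé (2026) passes this barrier with SGD with initial regularization (SGDIR), which applies weight decay during the first third of the run. Up to logarithms, his rate is $n^{-\beta}$ for $\beta\le2$, and it improves to $n^{-3+1/\alpha}$ for $\beta\ge3$.

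He also proves a lower bound of order $n^{-\beta}$, using one-hot features. His synthetic experiments use Gaussian features instead. The lower bound does not apply to them, and in those experiments ridge regression with a very small penalty is far more accurate than SGDIR. We ask how much of this difference a one-pass gradient method can recover.

### 1.1 Contributions

Set
$$\chi=\min\{\alpha\beta,\,2\alpha,\,2\beta,\,5-2/\alpha\}=\begin{cases}\alpha\min\{\beta,2\},&1<\alpha\le2,\\ \min\{2\beta,\,5-2/\alpha\},&\alpha\ge2.\end{cases}\tag{1}$$

1. We construct a one-pass method whose noiseless risk is $O(n^{-\chi})$ under bounded kurtosis, with an extra polylogarithmic factor when $\alpha=2$. It stores $O(\log n)$ vectors. For all $\alpha>1$ and $\beta>0$, the exponent $\chi$ is strictly larger than the one proved for SGDIR.

2. We prove a matching lower bound for every one-pass gradient method with data-independent coefficients. The same exponent is optimal on the infinite-dimensional versions of Kahalé's synthetic distributions, even if the coefficients are chosen with full knowledge of the distribution.

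3. Without noise, our method is within a constant factor of ridge regression for all penalties down to order $n^{-\min\{\alpha,2\}}$, if $\alpha\neq2$. With noise, one-pass gradient methods attain the classical minimax rate if and only if $\beta\ge1/2-1/\alpha$.

Bounded kurtosis is stronger than Kahalé's moment assumption. Some strengthening is necessary, since his Theorem 5 otherwise excludes rates faster than $n^{-\beta}$.

### 1.2 Other related work

Jain et al. (2018) and Varre and Flammarion (2022) accelerate SGD for least squares by momentum. Lucas et al. (2019) propose combining several momentum vectors to damp oscillations. The work closest to our upper bound is Yarotsky (2025), who designs stationary SGD schemes with memory through their transfer functions. We borrow that point of view, and compare the results in Section 4.2. Decaying regularization goes back to Halpern (1967) and, in online learning, to Tarrès and Yao (2014).

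The barrier $n^{-2\beta}$ for worst-case spectra is classical in deterministic optimization (Nemirovski 1992; Velikanov and Yarotsky 2024). Long, Peng and Wu (2024) trace the saturation of noiseless kernel regression at $n^{-2\alpha}$ to the fact that the estimator lies in the span of the data. We use a Gaussian version of their observation. To our knowledge, the barrier $n^{-5+2/\alpha}$, the lower bounds for a fixed spectrum with $\alpha>2$, and the attainability of (1) over the whole parameter range are new.

Section 2 gives the assumptions. Section 3 describes the method and bounds its risk, and Section 4 derives rates. Section 5 treats ridge regression, Section 6 proves the lower bounds, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Notation and main assumptions

Let $\Sigma=E[x\otimes x]$ have positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$, with orthonormal eigenvectors $e_i$. We assume that $L$ has a minimizer $\theta^*\in\mathcal H$, taken orthogonal to $\ker\Sigma$, and write $\theta_i^*=\langle\theta^*,e_i\rangle$. The residual $\xi=y-\langle x,\theta^*\rangle$ satisfies $E[\xi x]=0$. With $\|u\|_\Sigma^2=\langle u,\Sigma u\rangle$, the excess risk is $\mathcal R(\theta)=\frac12\|\theta-\theta^*\|_\Sigma^2$.

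Fix $\kappa\ge3$, $\sigma\ge0$, $\alpha>1$ and $r>-1/2$.

**Assumption Ak.** $E[\langle x,u\rangle^4]\le\kappa\|u\|_\Sigma^4$ for all $u\in\mathcal H$, and $E[\xi^2x\otimes x]\preccurlyeq\sigma^2\Sigma$.

**Assumption Ac.** $\mu_i\le i^{-\alpha}$ for all $i$.

**Assumption As.** $\sum_i\mu_i^{-2r}\theta_i^{*2}\le1$.

Other constants in Ac and As are handled by rescaling $x$ and $y$. Centered Gaussian features satisfy the first part of Ak with $\kappa=3$. Let $\mathcal P_\sigma$ be the set of distributions satisfying the three assumptions.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on fixed parameters such as $\alpha,\kappa,r,\sigma$. For $\lambda>0$ and an integer $p\ge1$, put
$$\mathcal B_p(\lambda)=\sum_i\mu_i\theta_i^{*2}\Big(\frac{\lambda}{\mu_i+\lambda}\Big)^{2p}.$$

### 2.1 Multilinear estimators

A *one-pass gradient method* computes $g_t=(\langle x_t,\theta_t\rangle-y_t)x_t$, where $\theta_t$ is a linear combination of $g_0,\dots,g_{t-1}$. It outputs a linear combination of $g_0,\dots,g_{n-1}$. The coefficients are arbitrary real numbers that do not depend on the data. This covers SGDIR and any deterministic schedule of step sizes, weight decay, momentum, mini-batching and averaging.

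Our lower bounds apply to a larger class. Let $X_t=x_t\otimes x_t$. An estimator is *multilinear* if
$$\hat\theta=\sum_{k=1}^n\ \sum_{t_1,\dots,t_k\text{ distinct}}c_{t_1,\dots,t_k}\,X_{t_1}\cdots X_{t_{k-1}}\,y_{t_k}x_{t_k}\tag{2}$$
for deterministic real coefficients. By induction, one-pass gradient methods are multilinear. So are one-pass variance-reduced methods that evaluate each sample's gradient at several earlier points.

The *residual polynomial* of (2) is $q(\mu)=1-\sum c_{t_1,\dots,t_k}\mu^k$. It has degree at most $n$, and $q(0)=1$.

## 3 Bounding the expected excess risk

### 3.1 The method

Let $m=2^J$ be the largest power of two with $3m\le n$. Let $A\ge8$ be a constant, and set
$$b=\frac12-\frac1\alpha,\qquad B=\sum_{k=0}^J2^{kb},\qquad\lambda_m=\Big(\frac{AB^2}m\Big)^\alpha.$$
The method has a parameter $\lambda\in[\lambda_m,1]$. For $0\le k\le J$, define
$$d=\lambda^{-1/\alpha},\qquad\delta=\frac{AdB}m,\qquad\rho_k=1-\frac{2^k}m,\qquad\gamma_k=\frac{\mathbf 1(k=0)+\delta2^{kb}}{\lambda m^2}.\tag{3}$$
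Since $\lambda\ge\lambda_m$ and $B\ge\max\{1,m^b\}$, we have
$$\delta B\le1,\qquad\frac dm\le\frac1A,\qquad\sum_k\gamma_k\le\frac2{\lambda m^2}\le\frac2{A^\alpha}\le\frac14.\tag{4}$$

Fix a nondecreasing $C^\infty$ function $\psi$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put
$$\tau_t=\psi\Big(\frac{t+1}m\Big),\qquad\pi_t=\tau_t-\tau_{t-1},\qquad a_t=\frac{\tau_t}{\tau_{t+1}}.$$
Starting from $\theta_0=0$ and $v_{k,0}=0$, iterate
$$\theta_{t+1}=a_t\Big(\theta_t-\sum_{k=0}^J\gamma_k(v_{k,t}+g_t)\Big),\qquad v_{k,t+1}=a_t\rho_k(v_{k,t}+g_t).\tag{5}$$
The output is the weighted tail average $\bar\theta=\sum_{t=0}^{m-1}\pi_t\theta_{2m+t}$.

The factor $a_t\le1$ is a weight decay. As in SGDIR, it acts only during the first $m$ steps.

### 3.2 The risk bound

**Theorem 1.** *There is $A=A(\alpha,\kappa)$ such that, under Ak and Ac, for $\lambda_m\le\lambda\le1$ and every integer $1\le p\le m$,*
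$$E[\mathcal R(\bar\theta)]\le C\Big(\mathcal B_p(\lambda)+\frac{\lambda^{-1/\alpha}}m\big(\mathcal B_1(\lambda)+\sigma^2\big)\Big),\tag{6}$$
*where $C$ depends only on $\alpha,\kappa,p$ and $\psi$.*

The proof is in Appendix B, and we use this value of $A$ from now on.

Informally, the term $k=0$ in (5) is a heavy-ball method that learns the eigendirections with $\mu_i\ge\lambda$. On its own it oscillates and amplifies sampling noise. The $k$-th momentum vector damps oscillations of frequency about $2^k/m$. After a change of variables, the weight decay amounts to multiplying the labels by $\tau_t$. The target is thus switched on slowly, and the oscillations are barely excited.

## 4 Convergence results

### 4.1 Implications on convergence

**Corollary 1.** *Suppose that Ak, Ac and As hold and that $n$ is large enough.*

1. *If $\sigma=0$ and $\lambda=\lambda_m$, then $E[\mathcal R(\bar\theta)]\lesssim n^{-\chi}$ for $\alpha\ne2$, and $E[\mathcal R(\bar\theta)]\lesssim n^{-\chi}\log^8n$ for $\alpha=2$.*
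2. *If $\sigma>0$ and $\lambda=\max\{\lambda_m,n^{-\alpha/(\alpha\beta+1)}\}$, then $E[\mathcal R(\bar\theta)]\lesssim n^{-\min\{2\beta,\ \alpha\beta/(\alpha\beta+1)\}}$.*

*Proof.* Assumption As and $\mu_i\le1$ give $\mathcal B_p(\lambda)\le\lambda^{\min\{\beta,2p\}}$. Take $p=\lceil\beta/2\rceil$ in (6). Since $d\le m$,
$$E[\mathcal R(\bar\theta)]\lesssim\lambda^\beta+(\lambda^2+\sigma^2)\frac{\lambda^{-1/\alpha}}m.$$
For $\alpha<2$, $\alpha=2$ and $\alpha>2$, the sum $B$ is of order $1$, $\log m$ and $m^b$, respectively. Hence $\lambda_m$ is of order $n^{-\alpha}$, $n^{-2}\log^4n$ and $n^{-2}$. Substitution gives both claims. ∎

In the noiseless case the method does not need to know $r$.

### 4.2 Relation with previous work

Suppose first that $\sigma=0$. The exponent in Kahalé (2026, Corollary 1) is at most $\min\{\beta,3-1/\alpha\}$, which is strictly less than $\chi$.

With one momentum vector and time-varying coefficients, Yarotsky and Velikanov (2025) and Ferbach et al. (2025) find that the exponent of SGD can be multiplied by $2-1/\alpha$. This factor is smaller than $\min\{\alpha,2\}$.

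For $\beta<2-1/\alpha$, the stationary schemes of Yarotsky (2025) approach the exponent
$$\beta\min\Big\{2,\ \alpha,\ \frac2{\beta+1/\alpha}\Big\},$$
which is always below $2$. Corollary 1 removes the third term of this minimum and attains the limiting exponent when $\alpha\neq2$. It also covers all larger $\beta$.

Now let $\sigma>0$. Averaged SGD attains the minimax rate $n^{-\alpha\beta/(\alpha\beta+1)}$ in a range that starts at $\beta=1-1/\alpha$ (Dieuleveut and Bach 2016). Smaller values of $\beta$ have been treated with multiple passes (Pillaud-Vivien, Rudi and Bach 2018), and with momentum and preconditioners of polynomially large rank (arXiv:2612.08755). Corollary 1 reaches every $\beta\ge1/2-1/\alpha$ in one pass, without preconditioning. This includes all $\beta>0$ when $\alpha\le2$.

## 5 Comparison with ridge regression

In this section $\sigma=0$. Let $\hat\Sigma=n^{-1}\sum_tX_t$, and let $\hat\theta_\lambda=(\hat\Sigma+\lambda)^{-1}n^{-1}\sum_ty_tx_t$ be the ridge estimator. Kahalé (2026, Theorem 4) proves, under a moment condition implied by Ak, that
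$$E[\mathcal R(\hat\theta_\lambda)]\ge\mathcal B_1(\lambda)/8.\tag{7}$$
He deduces that SGDIR is within a constant factor of ridge regression when $\lambda\gtrsim(\log n)/n$.

For Gaussian features, a similar lower bound holds for every vector in $V=\operatorname{span}(x_0,\dots,x_{n-1})$. The proof is a standard calculation for random projections; compare Dereziński et al. (2020).

**Lemma 1.** *If $x$ is centered Gaussian and $\ell=\mu_{2n+2}>0$, then*
$$2E\Big[\min_{\theta\in V}\mathcal R(\theta)\Big]\ge\sum_i\mu_i\theta_i^{*2}\frac{\ell^2}{\ell^2+\mu_i^2}\ge\mathcal B_1(\ell).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\Sigma^{1/2}V$, and let $u=\Sigma^{1/2}\theta^*$. The left side equals $\langle u,(I-E[\Pi])u\rangle$. By symmetry under sign changes of the coordinates, $E[\Pi]$ is diagonal in $(e_i)$.

The vectors $Z_i=\mu_i^{-1/2}(\langle x_t,e_i\rangle)_{t<n}$ are independent standard Gaussian vectors in $\mathbb R^n$. With $G_i=\sum_{j\ne i}\mu_j^2Z_jZ_j^T$, the Sherman–Morrison formula gives
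$$1-\Pi_{ii}=(1+\mu_i^2Z_i^TG_i^{-1}Z_i)^{-1}.$$
We have $G_i\succcurlyeq\ell^2W$, where $W$ is an $n\times n$ Wishart matrix with $2n+1$ degrees of freedom, independent of $Z_i$. Since $E[W^{-1}]=I/n$, Jensen's inequality yields $E[1-\Pi_{ii}]\ge(1+\mu_i^2/\ell^2)^{-1}$. ∎

**Proposition 1.** *Assume Ak and Ac with $\sigma=0$. Let $n$ be large enough, and run (5) with parameter $\lambda_m$. The following hold with constants independent of $\theta^*$.*

1. *$E[\mathcal R(\bar\theta)]\lesssim E[\mathcal R(\hat\theta_\lambda)]$ for every $\lambda\ge\lambda_m$.*
2. *If $\alpha<2$ and $x$ is centered Gaussian with $\mu_i\asymp i^{-\alpha}$, then $E[\mathcal R(\bar\theta)]\lesssim E[\min_{\theta\in V}\mathcal R(\theta)]$.*

*Proof.* Theorem 1 with $p=1$ gives $E[\mathcal R(\bar\theta)]\lesssim\mathcal B_1(\lambda_m)$. The first claim follows from (7), as $\mathcal B_1$ is nondecreasing. In the second case $\mu_{2n+2}\asymp\lambda_m$, so $\mathcal B_1(\mu_{2n+2})\asymp\mathcal B_1(\lambda_m)$, and Lemma 1 applies. ∎

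In the second case, one pass is within a constant factor of ridge regression with any penalty, including the minimum-norm interpolator.

## 6 Lower bounds

### 6.1 Reduction to polynomials

For a polynomial $P$, let
$$|P|_j=\max\{|P(\mu)|:\ \mu\in\mathbb C,\ |\mu-\mu_j|\le\mu_j/\sqrt n\}.$$
The next lemma is in the spirit of the Cramér–Rao inequality. Its first part shows that the residual polynomial must be small on a disc around each eigenvalue. Its second part shows that learning the first coordinate creates variance in the other coordinates.

**Lemma 2.** *Let $x$ be centered Gaussian and $y=\langle x,\theta^*\rangle$. Let $\hat\theta$ be multilinear with residual polynomial $q$, and define the polynomial $Q(\mu)=(q(\mu)-q(1))/(1-\mu)$. Then*
$$4E[\mathcal R(\hat\theta)]\ge\sum_j\mu_j\theta_j^{*2}|q|_j^2.\tag{8}$$
*If $\mu_1=1$, then also*
$$4E[\mathcal R(\hat\theta)]\ge\theta_1^{*2}\Big(q(1)^2+\frac1n\sum_{j\ge2}\mu_j^2|Q|_j^2\Big).\tag{9}$$

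*Proof.* Fix $j$ and $\mu=\mu_j(1+\eta)$, where $\eta\in\mathbb C$ and $|\eta|\le n^{-1/2}$. Write $x_{tj}=\langle x_t,e_j\rangle$ and $\Delta_j=\langle\hat\theta-\theta^*,e_j\rangle$. Set
$$l_t=1+\frac\eta2\Big(\frac{x_{tj}^2}{\mu_j}-1\Big).$$
Then $E[l_t]=1$ and $E|l_t|^2\le1+1/(2n)$. Moreover $E[l_tX_t]=\Sigma'$, where $\Sigma'$ is obtained from $\Sigma$ by replacing $\mu_j$ with $\mu$.

Each term of (2) is a multiple of $X_{t_1}\cdots X_{t_k}\theta^*$, with distinct indices. By independence, $Z=\prod_tl_t$ satisfies $E[Z\Delta_j]=-q(\mu)\theta_j^*$ and $E|Z|^2\le2$. The Cauchy–Schwarz inequality gives
$$E[\Delta_j^2]\ge\tfrac12\theta_j^{*2}|q(\mu)|^2.\tag{10}$$
Since $2\mathcal R(\hat\theta)=\sum_j\mu_j\Delta_j^2$, this proves (8).

Now let $\mu_1=1$ and $j\ge2$, and put $Z'=\sum_tx_{t1}x_{tj}\prod_{s\ne t}l_s$. The summands are centered and orthogonal, so $E|Z'|^2\le2n\mu_j$. We also have
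$$E[x_{t1}x_{tj}X_t]=\mu_j(e_1\otimes e_j+e_j\otimes e_1).$$
Only the summands with $t\in\{t_1,\dots,t_k\}$ contribute to the next expectation, and therefore
$$E\big[Z'\langle e_j,X_{t_1}\cdots X_{t_k}\theta^*\rangle\big]=\mu_j\theta_1^*(1+\mu+\dots+\mu^{k-1}).$$
Summing with the coefficients of (2) gives $E[Z'\Delta_j]=\mu_j\theta_1^*Q(\mu)$. Hence $E[\Delta_j^2]\ge\mu_j\theta_1^{*2}|Q(\mu)|^2/(2n)$. Together with (10) for the first coordinate, this proves (9). ∎

### 6.2 Minimax bounds

**Theorem 2.** *Every multilinear estimator satisfies*
$$\sup_{\mathcal P_0}E[\mathcal R(\hat\theta)]\gtrsim n^{-\chi},\qquad\text{and}\qquad\sup_{\mathcal P_\sigma}E[\mathcal R(\hat\theta)]\gtrsim n^{-\min\{2\beta,\ \alpha\beta/(\alpha\beta+1)\}}\quad\text{for }\sigma>0.$$
*Both suprema may be restricted to Gaussian features. If $\alpha\le2$, the bounds hold for every measurable estimator.*

*Proof.* We treat the exponents one at a time. We use the following consequence of Markov's inequality $\max_{[0,\ell]}|P'|\le2n^2\ell^{-1}\max_{[0,\ell]}|P|$, valid when $\deg P\le n$. Around a maximizer of $|P|$, there is a subinterval of $[0,\ell]$ of length $\ell/(4n^2)$ on which $|P|\ge|P(0)|/2$.

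*The exponent $2\beta$.* There is $\mu\in[1/(4n^2),1]$ with $|q(\mu)|\ge1/2$. Take $\Sigma=\mu\,e_1\otimes e_1$ and $\theta^*=\mu^re_1$. By (8), the risk is at least $\mu^\beta/16\gtrsim n^{-2\beta}$. This distribution belongs to $\mathcal P_\sigma$ for every $\sigma\ge0$.

*The exponent $5-2/\alpha$.* For $u\in[0,1]$, take $\theta^*=e_1$, $\mu_1=1$ and $\mu_j=(j+u)^{-\alpha}$ for $j\ge2$. Then
$$\int_0^1\sum_{j\ge2}\mu_j^2Q(\mu_j)^2\,du=\frac1\alpha\int_0^{2^{-\alpha}}\mu^{1-1/\alpha}Q(\mu)^2\,d\mu\gtrsim n^{-4+2/\alpha}Q(0)^2.$$
The last step uses the subinterval above and the fact that $\mu^{1-1/\alpha}$ is increasing. Since $Q(0)=1-q(1)$, averaging (9) over $u$ bounds the worst-case risk below by a constant times
$$q(1)^2+n^{-5+2/\alpha}(1-q(1))^2\ge\tfrac12n^{-5+2/\alpha}.$$

*The exponents $2\alpha$ and $\alpha\beta$, for arbitrary estimators.* We use the usual reduction to rotation-equivariant estimators. Let $x$ be centered Gaussian on $\mathcal H_0=\operatorname{span}(e_1,\dots,e_{2n+2})$, with $\mu_i=i^{-\alpha}$. Let $\ell=\mu_{2n+2}$, and let $\theta^*$ be $e_1$ or $\ell^re_{2n+2}$. For every orthogonal map $U$ of $\mathcal H_0$, the law of $(Ux,\langle x,\theta^*\rangle)$ belongs to $\mathcal P_0$.

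We may assume that $\hat\theta$ takes values in $\mathcal H_0$ and has finite worst-case risk over these laws. For a sample $\mathcal D$, let $U\mathcal D$ be the sample with rotated features, and put
$$\tilde\theta(\mathcal D)=\int U^{-1}\hat\theta(U\mathcal D)\,dU,$$
where $dU$ is the Haar probability measure. By Jensen's inequality, $E[\mathcal R(\tilde\theta)]$ is at most the worst-case risk of $\hat\theta$.

The map that is the identity on $V$ and minus the identity on $V^\perp$ leaves $\mathcal D$ unchanged. By invariance of $dU$, it fixes $\tilde\theta(\mathcal D)$, so $\tilde\theta(\mathcal D)\in V$. Lemma 1 now gives the lower bounds $\ell^2/4$ and $\ell^\beta/4$ for the two choices of $\theta^*$.

*The exponent $\alpha\beta/(\alpha\beta+1)$, for arbitrary estimators.* This is the classical bound. Let $k=\lceil(4n/\sigma^2)^{1/(\alpha\beta+1)}\rceil$. Take $x\sim N(0,k^{-\alpha}I_k)$, independent $N(0,\sigma^2)$ noise, and $\theta^*\in k^{-\alpha r-1/2}\{-1,1\}^k$. Changing one sign gives a Kullback–Leibler divergence $2nk^{-\alpha\beta-1}/\sigma^2\le1/2$ between the laws of the sample. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives a risk $\gtrsim k^{-\alpha\beta}$.

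When $\alpha\le2$, the last two arguments alone give the stated exponents. ∎

### 6.3 A single distribution

The first two arguments above vary the spectrum. With exact gradients this cannot be avoided: if $\mu_i=i^{-\alpha}$ is known, the residual polynomial $\prod_{i\le n}(1-\mu/\mu_i)$ gives risk $O(n^{-\alpha\beta})$.

Sampling removes this possibility. The discs in Lemma 2 are small, but controlling a polynomial on them is almost as restrictive as controlling it on an interval.

**Lemma 3.** *Let $\alpha>2$, $\mu_j=j^{-\alpha}$ and $a\ge1$. For $n$ large enough, every polynomial $P$ of degree at most $n$ satisfies*
$$\sum_{j\ge2}\mu_j^a|P|_j^2\gtrsim(n^2\log^\alpha n)^{1/\alpha-a}\,|P(0)|^2.$$

The proof is in Appendix C.

**Theorem 3.** *Let $x$ be centered Gaussian with $\mu_i=i^{-\alpha}$. Let $\theta_i^*=i^{-s}$ with $s>1/2$, and let $y=\langle x,\theta^*\rangle$. Define $\chi$ by (1) with $\beta=1+(2s-1)/\alpha$. There is $C=C(\alpha,s)$ such that, as $n\to\infty$,*
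$$n^{-\chi}(\log n)^{-C}\lesssim\inf_{\hat\theta\text{ multilinear}}E[\mathcal R(\hat\theta)]\le n^{-\chi+o(1)}.$$

*Proof.* After rescaling $y$, Assumption As holds whenever $0<2r+1<\beta$. The upper bound follows from Corollary 1 and the continuity of (1) in $\beta$.

If $\alpha\le2$, apply Lemma 1, noting that multilinear estimators lie in $V$. The term $i=1$ is of order $n^{-2\alpha}$, and the terms $i\ge2n+2$ sum to order $n^{-\alpha\beta}$.

If $\alpha>2$, let $\Lambda=n^{-2}(\log n)^{-\alpha}$. Inequality (8) and Lemma 3 with $a=1+2s/\alpha$ give a risk $\gtrsim\Lambda^\beta$. Inequality (9), Lemma 3 with $a=2$, and $Q(0)=1-q(1)$ give a risk $\gtrsim\Lambda^{2-1/\alpha}/n$. ∎

The table gives the exponents for the infinite-dimensional versions of the three distributions in Kahalé (2026, Section 7.1). The middle column comes from his Corollary 1, with $r$ capped at $1$.

| $(\alpha,s)$ | Proved for SGDIR | Optimal, attained by (5) |
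|---|---|---|
| $(1.25,\,1)$ | $1.8$ | $2.25$ |
| $(1.25,\,2)$ | $2.2$ | $2.5$ |
| $(2,\,2)$ | $2.25$ | $4$ |

## 7 Conclusion

Under bounded kurtosis, the optimal noiseless exponent for one-pass gradient methods is $\min\{\alpha\beta,2\alpha,2\beta,5-2/\alpha\}$. Initial regularization with logarithmically many momentum vectors attains it. Tuning the coefficients to the distribution does not improve it.

A polylogarithmic gap remains at $\alpha=2$. For $\alpha>2$, the lower bound does not cover data-dependent coefficients, preconditioners or repeated passes. Some restriction is to be expected there, since minimum-norm interpolation has exponent $\alpha\min\{\beta,2\}$ on Gaussian power-law designs (Cui et al. 2021). We do not know whether a bounded number of stored vectors suffices to attain (1).

## Appendix A. Preliminary inequalities

In this appendix, implicit constants depend only on $\alpha$, and in particular not on $A$. For $0<\mu\le1$, define
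$$h_k(z)=\frac z{(1-z)(1-\rho_kz)},\qquad H=\sum_k\gamma_kh_k,\qquad H_0=\frac{h_0}{\lambda m^2},$$
$$S_\mu=\frac1{1+\mu H},\qquad T_\mu=\mu HS_\mu=1-S_\mu.$$
On the unit circle, write $z=e^{\mathrm i\omega}$ and $\nu=m|\omega|$. Let $\operatorname{av}(f)=\frac1{2\pi}\int_{-\pi}^\pi f(e^{\mathrm i\omega})\,d\omega$. Our functions have real coefficients, so it suffices to estimate them for $0<\omega\le\pi$, and $\operatorname{av}|f|=\frac1{\pi m}\int_0^{\pi m}|f|\,d\nu$.

By Ac, for every $u>0$,
$$\sum_i\min\{1,u\mu_i\}^2\le\int_0^\infty\min\{1,uw^{-\alpha}\}^2dw\le2u^{1/\alpha}.\tag{11}$$

**Lemma 4.** *The functions $S_\mu$ and $T_\mu$ have no pole in the closed unit disc. On the unit circle,*
$$|H_0|\le|H|\asymp|H_0|\asymp\frac1{\lambda\nu(1+\nu)},\qquad|H-H_0|\lesssim\delta(1+\nu)|H_0|,\tag{12}$$
$$|S_\mu|\lesssim\frac{1+\nu}{1+\mu|H|}\lesssim(1+\nu)^3\frac\lambda{\lambda+\mu},\qquad\sum_i|T_{\mu_i}|^2\lesssim d\,(1+\nu)^2\nu^{-1/\alpha}.\tag{13}$$

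*Proof.* We have $1/h_k(z)=z^{-1}-(1+\rho_k)+\rho_kz$. Its imaginary part is $-(|z|^{-2}-\rho_k)\operatorname{Im}z$. For nonreal $z$ with $|z|\le1$, all the numbers $\operatorname{Im}h_k(z)$ therefore have the same strict sign, and $1+\mu H(z)\ne0$. On $[0,1)$ we have $H\ge0$, and on $[-1,0]$ we have $|H|\le1/4$ by (4). At $z=1$, $H$ has a pole and $S_\mu$ vanishes. This proves the first claim.

On the unit circle,
$$h_k=\frac1{|1-\rho_kz|^2}\Big(-\frac{1+\rho_k}2+\mathrm i\,\frac{(1-\rho_k)\sin\omega}{|1-z|^2}\Big),\qquad|1-\rho_kz|^2=(1-\rho_k)^2+\rho_k|1-z|^2.\tag{14}$$
Since $\rho_k=0$ or $\rho_k\ge1/2$, we have $m|1-\rho_kz|\asymp2^k+\nu$. Also $m|1-z|\asymp\nu$. Thus
$$|h_k|\asymp\frac{m^2}{\nu(2^k+\nu)}.$$
All the $h_k$ lie in the closed second quadrant, so $|H|\ge|H_0|$. The rest of (12) follows from $\sum_k\delta2^{kb}\le1$ and $\sum_k2^{k(b-1)}\lesssim1$.

For $\omega\le1$, (14) gives
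$$\operatorname{Im}H\gtrsim\frac1{\lambda\nu}\Big(\frac1{(1+\nu)^2}+\sum_k\frac{\delta2^{kb}\,2^k}{(2^k+\nu)^2}\Big).\tag{15}$$
In particular, $\operatorname{Im}H/|H|\gtrsim1/(1+\nu)$. Now $|1+\mu H|\ge\mu\operatorname{Im}H$. Also $|1+\mu H|\ge\operatorname{Im}H/|H|$, which is the distance from $-1$ to the line $\mathbb RH$. Adding these two inequalities gives the first bound in (13).

For $1\le\omega\le\pi$, we have $|H|\le2\sum_k\gamma_k\le1/2$, and that bound is immediate.

The second bound in (13) follows from (12). The third follows from $|T_\mu|\lesssim(1+\nu)\min\{1,\mu|H|\}$, together with (11) and (12). ∎

The next lemma bounds the total amplification of the sampling noise.

**Lemma 5.** $\sum_i\operatorname{av}|T_{\mu_i}|^2\lesssim1/A$.

*Proof.* Let $I_k=[2^k,2^{k+1}]$ for $k<J$, and $I_J=[m,\pi m]$. Fix $\mu$ and $k$, and put $h=\mu/(\lambda4^k)$. Then $\mu|H|\asymp h$ for $\nu\in I_k$. We claim that
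$$\int_{I_k}|T_\mu|^2d\nu\lesssim\frac{2^k}{\delta2^{kb}}\min\{1,h\}^2.\tag{16}$$

If $k=J$, or if $h$ is below a small constant, then $\mu|H|\le1/2$ on $I_k$. In that case $|T_\mu|\lesssim\min\{1,h\}$, and (16) follows from $\delta2^{kb}\le1$.

Otherwise $k<J$ and $h\gtrsim1$. By (15), $\mu\operatorname{Im}H\gtrsim\delta2^{kb}h$ on $I_k$. By (14), the real part of each of $h_0,\dots,h_J$ is nondecreasing in $\omega$. For $1\le\nu\le m$, it follows that
$$\frac{d\operatorname{Re}H}{d\nu}\ge\frac{d\operatorname{Re}H_0}{d\nu}=\frac{\rho_0(1+\rho_0)\sin\omega}{\lambda m^3|1-\rho_0z|^4}\gtrsim\frac1{\lambda\nu^3}.$$
Thus $v=1+\mu\operatorname{Re}H$ satisfies $dv/d\nu\gtrsim h2^{-k}$ on $I_k$, and
$$\int_{I_k}|T_\mu|^2d\nu\lesssim\frac{2^k}h\int_{\mathbb R}\frac{h^2\,dv}{v^2+(\delta2^{kb}h)^2}=\frac{\pi2^k}{\delta2^{kb}}.$$
This proves (16).

By (11), the sum of (16) over $\mu=\mu_i$ is at most a constant times $(d/\delta)2^{k(1-b-2/\alpha)}=(d/\delta)2^{kb}$. By (13), the range $\nu\le1$ contributes $O(d)$, because $\alpha>1$. Therefore
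$$\sum_i\operatorname{av}|T_{\mu_i}|^2\lesssim\frac dm+\frac{dB}{\delta m}\le\frac2A.\qquad∎$$

## Appendix B. Proof of Theorem 1

By Lemma 5, we can fix $A=A(\alpha,\kappa)$ so that
$$2\kappa\sum_i\operatorname{av}|T_{\mu_i}|^2\le\frac12.\tag{17}$$
Implicit constants may now depend on $\alpha,\kappa,p$ and $\psi$.

**The weights.** Let
$$\hat\pi(z)=\sum_{t=0}^{m-1}\pi_tz^t,\qquad\hat\tau(z)=\hat\pi(z)(1+z+\dots+z^{4m-1}).$$
The coefficient of $z^t$ in $\hat\tau$ is $\tau_t$ for $0\le t<4m$. For fixed $N$, the polynomial $(1-z)^N\hat\pi$ has at most $m+N$ nonzero coefficients. Each is a difference of order $N+1$ of $\psi$ with step $1/m$, and so is $O(m^{-N-1})$. Also $|\hat\pi|\le1$ on the unit circle. Hence, for each fixed $N$,
$$|\hat\pi|\lesssim(1+\nu)^{-N},\qquad|\hat\tau|\lesssim m(1+\nu)^{-N}.\tag{18}$$
The second bound is what the initial regularization provides.

**The error process.** Let $u_t=\tau_t(\theta_t-\theta^*)$ and $\xi_t=y_t-\langle x_t,\theta^*\rangle$. Then
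$$\tau_tg_t=\Sigma u_t+\zeta_t,\qquad\text{where }\zeta_t=(X_t-\Sigma)u_t-\tau_t\xi_tx_t.$$
The $\zeta_t$ are martingale differences. By Ak and the Cauchy–Schwarz inequality,
$$E[\langle\zeta_t,e_i\rangle^2]\le2\mu_i\big(\kappa E\|u_t\|_\Sigma^2+\sigma^2\big).\tag{19}$$
By induction, all these second moments are finite.

Multiplying (5) by $\tau_{t+1}$ gives
$$\tau_{t+1}\theta_{t+1}=\tau_t\theta_t-\sum_k\gamma_k\sum_{s\le t}\rho_k^{t-s}\tau_sg_s.$$
So the generating series of $(\tau_t\theta_t)$ is $-H$ times that of $(\tau_tg_t)$. Let $[z^t]$ denote coefficient extraction. Solving coordinate by coordinate gives, for $t<3m$,
$$\langle u_t,e_i\rangle=-\theta_i^*\,[z^t](S_{\mu_i}\hat\tau)-\frac1{\mu_i}\sum_{s<t}\big([z^{t-s}]T_{\mu_i}\big)\langle\zeta_s,e_i\rangle.\tag{20}$$

Let $\mathcal E=\sum_{t<3m}E\|u_t\|_\Sigma^2$. By (19), (20) and Parseval's identity,
$$\mathcal E\le\sum_i\mu_i\theta_i^{*2}\operatorname{av}|S_{\mu_i}\hat\tau|^2+2(\kappa\mathcal E+3m\sigma^2)\sum_i\operatorname{av}|T_{\mu_i}|^2.$$
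By (13) and (18), the first sum is $O(m\mathcal B_1(\lambda))$. Using (17) and rearranging gives
$$\mathcal E\lesssim m\big(\mathcal B_1(\lambda)+\sigma^2\big).\tag{21}$$

**The variance.** We have $\bar\theta-\theta^*=\sum_{t<m}\pi_tu_{2m+t}$. By (20), the coefficient of $\langle\zeta_s,e_i\rangle$ in the $i$-th coordinate of this vector is $-c_{s,i}/\mu_i$, where
$$c_{s,i}=\sum_{t<m}\pi_t\,[z^{2m+t-s}]T_{\mu_i}.$$
This is a Fourier coefficient of $T_{\mu_i}\overline{\hat\pi}$. The Cauchy–Schwarz inequality, (13) and (18) give, for every $s$,
$$\sum_ic_{s,i}^2\le\operatorname{av}|\hat\pi|\cdot\operatorname{av}\Big(|\hat\pi|\sum_i|T_{\mu_i}|^2\Big)\lesssim\frac d{m^2}.$$
Together with (19) and (21), this yields
$$E\|\bar\theta-E\bar\theta\|_\Sigma^2\lesssim\frac d{m^2}(\mathcal E+m\sigma^2)\lesssim\frac dm\big(\mathcal B_1(\lambda)+\sigma^2\big).\tag{22}$$

**The bias.** Define $\mathcal L(F)=\operatorname{av}\big(F\,\hat\tau\,\overline{z^{2m}\hat\pi}\big)$. By (20),
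$$\langle E\bar\theta-\theta^*,e_i\rangle=-\theta_i^*\mathcal L(S_{\mu_i}).$$
By (18), $|\mathcal L(F)|\lesssim\sup(1+\nu)^{-N}|F|$ for each fixed $N$. In particular, $|\mathcal L(S_\mu)|\lesssim1$.

For integers $|l|\le m$, we have $\mathcal L(z^l)=\sum_t\pi_t\tau_{2m+t-l}=1$. The function $H_0^{-1}$ is a linear combination of $z^{-1},1,z$ that vanishes at $z=1$. Hence $\mathcal L(H_0^{-l})=0$ for $1\le l\le p$. By (12),
$$|H^{-l}-H_0^{-l}|\le l\,|H-H_0|\,|H_0|^{-l-1}\lesssim\delta\lambda^l(1+\nu)^{2l+1}.$$
It follows that $|\mathcal L(H^{-l})|\lesssim\delta\lambda^l$. Now apply $\mathcal L$ to the identity
$$S_\mu=\sum_{l=1}^p(-1)^{l-1}(\mu H)^{-l}+(-\mu H)^{-p}S_\mu.$$
Using (12) and (13) for the last term, we get $|\mathcal L(S_\mu)|\lesssim\delta\lambda/\mu+(\lambda/\mu)^p$ for $\mu\ge\lambda$. Consequently,
$$\|E\bar\theta-\theta^*\|_\Sigma^2\lesssim\mathcal B_p(\lambda)+\delta^2\mathcal B_1(\lambda).$$
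Finally, $\delta^2=(\delta B)Ad/m\le Ad/m$. Adding (22) proves (6). ∎

## Appendix C. Proof of Lemma 3

The proof uses standard harmonic-majorant arguments. Let $j_0=\lceil D\log n\rceil$, where $D=D(\alpha)$ is chosen below, and let $\ell=(2j_0)^{-\alpha}$. We may assume $P\ne0$ and normalize so that $\sup_{j\ge j_0}|P|_j=1$. Then $|P(0)|\le1$, and it suffices to prove
$$\sum_{j\ge2}\mu_j^a|P|_j^2\gtrsim(\ell/n^2)^{a-1/\alpha}.\tag{23}$$

Define
$$F(\phi)=P(\ell\sin^2\phi),\qquad M=\sup_{\phi\in\mathbb C\setminus\{0\}}\frac{\log^+|F(\phi)|}{|\phi|}.$$
The number $M$ is finite, since $F$ is a trigonometric polynomial with $|F(0)|\le1$. Every complex $u$ equals $\sin\phi$ for some $\phi$ with $|\operatorname{Re}\phi|\le\pi/2$, and then $|\phi|\le2|u|$. Hence
$$\log|P(\mu)|\le2M\sqrt{|\mu|/\ell}\qquad(\mu\in\mathbb C).\tag{24}$$

**Step 1: the gaps between the discs.** Fix a real $t$ with $\sin t\ne0$. Put $R=j_0|\sin t|^{-2/\alpha}$ and $w_0=2R$, so that $F(t)=P(w_0^{-\alpha})$.

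The function $f(w)=\log|P(w^{-\alpha})|$ is subharmonic near the disc $|w-w_0|\le R$. By (24), it is at most $K=2^{1+\alpha/2}M|\sin t|$ on this disc.

For large $n$, we have $f\le0$ on each small disc $|w-j|\le1/n$ with integer $j\ge j_0$, because there $|w^{-\alpha}-\mu_j|\le\mu_j/\sqrt n$. The small discs around the other integers do not meet the large disc.

Let $\Omega$ be the open large disc with the small discs removed. We have
$$|\sin\pi w|^2=\sin^2(\pi\operatorname{Re}w)+\sinh^2(\pi\operatorname{Im}w).$$
For $n\ge12$, this gives $n^2|\sin\pi w|\ge e^{\pi|\operatorname{Im}w|}$ on $\overline\Omega$. Consider the harmonic function
$$G(w)=K\Big(\frac{\log(n^2|\sin\pi w|)}R+\frac{\operatorname{Re}[(w-w_0)^2]}{R^2}\Big).$$
On the large disc, $\operatorname{Re}[(w-w_0)^2]\ge|w-w_0|^2-2R|\operatorname{Im}w|$. Hence $G\ge K|w-w_0|^2/R^2$ on $\overline\Omega$. So $f\le G$ on $\partial\Omega$, and therefore on $\Omega$.

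If $w_0\in\Omega$, then $f(w_0)\le2K(\log n)/R$. Otherwise $f(w_0)\le0$. Thus, for every real $t$,
$$\log^+|F(t)|\le2^{2+\alpha/2}\,\frac MD\,|\sin t|^{1+2/\alpha}.\tag{25}$$

**Step 2: bounding $M$.** The function $e^{2\mathrm in\phi}F(\phi)$ is bounded and analytic in the upper half-plane, and $F$ is even. The Poisson inequality therefore gives, for real $t$ and $v\ne0$,
$$\log|F(t+\mathrm iv)|\le2n|v|+\frac{|v|}\pi\int_{\mathbb R}\frac{\log^+|F(t+s)|}{s^2+v^2}\,ds.$$
Insert (25) and use $|\sin(t+s)|\le|\sin t|+|\sin s|$. Since $\int|\sin s|^{1+2/\alpha}s^{-2}ds<\infty$, there is $C_1=C_1(\alpha)$ with
$$\log|F(t+\mathrm iv)|\le2n|v|+\frac{C_1M}D\big(|\sin t|^{1+2/\alpha}+|v|\big).$$
By continuity this also holds for $v=0$. The definition of $M$ now gives $M\le2n+2C_1M/D$. Choose $D=4C_1$. Then $M\le4n$, and
$$\log|F(t+\mathrm iv)|\le n|\sin t|^{1+2/\alpha}+3n|v|.\tag{26}$$

**Step 3: summing over the eigenvalues.** Choose $j\ge j_0$ with $|P|_j\ge1/2$.

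Suppose first that $\mu_j>\ell n^{-2\alpha/(\alpha+2)}$. Since $a>1/2+1/\alpha$, we have $2a\alpha/(\alpha+2)<2a-2/\alpha$. As $1/\ell$ is polylogarithmic in $n$, the $j$-th term alone gives (23) for large $n$.

Otherwise, write $\mu_j=\ell\sin^2t_j$ with $0<t_j<\pi/2$ and $\sin t_j\le n^{-\alpha/(\alpha+2)}$. By (26), $|F|\lesssim1$ on the disc $|\phi-t_j|\le2/n$. Cauchy's estimate gives $|F'|\lesssim n$ on $|\phi-t_j|\le1/n$.

Each point of the disc defining $|P|_j$ equals $\ell\sin^2\phi$ for some $\phi$ with $|\phi-t_j|\lesssim t_j/\sqrt n$. This distance is $o(1/n)$, because $\alpha>2$. It follows that $|F|\ge1/4$ on $[t_j,t_j+c/n]$, for a constant $c>0$ and large $n$. In other words, $|P(u^2)|\ge1/4$ on an interval $[\sqrt{\mu_j},\sqrt{\mu_j}+h]$ with $h\asymp\sqrt\ell/n$.

Let $I$ be the set of indices $i$ for which $\sqrt{\mu_i}$ lies in this interval. These indices are all at least $2$, and the intervals $[\sqrt{\mu_i},\sqrt{\mu_{i-1}}]$, $i\in I$, cover it. Moreover,
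$$\mu_i^a\gtrsim\int_{i-1}^iw^{-\alpha a}dw=\frac2\alpha\int_{\sqrt{\mu_i}}^{\sqrt{\mu_{i-1}}}u^{2a-1-2/\alpha}du.$$
Since $2a-1-2/\alpha>0$, we conclude that
$$\sum_{i\in I}\mu_i^a|P|_i^2\gtrsim\int_0^hu^{2a-1-2/\alpha}du\asymp(\ell/n^2)^{a-1/\alpha}.$$
This proves (23). ∎

## References

Berthier, R., Bach, F. and Gaillard, P. (2020). Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. *NeurIPS*.

Cui, H., Loureiro, B., Krzakala, F. and Zdeborová, L. (2021). Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. *NeurIPS*.

Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*.

Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics* 44.

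Ferbach, D., Everett, K., Gidel, G., Paquette, E. and Paquette, C. (2025). Dimension-adapted momentum outscales SGD. *NeurIPS*.

Halpern, B. (1967). Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society* 73.

Jain, P., Kakade, S., Kidambi, R., Netrapalli, P. and Sidford, A. (2018). Accelerating stochastic gradient descent for least squares regression. *COLT*.

Kahalé, N. (2026). Stochastic gradient descent with initial regularization. arXiv:2608.22953.

Long, J., Peng, X. and Wu, L. (2024). Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718.

Lucas, J., Sun, S., Zemel, R. and Grosse, R. (2019). Aggregated momentum: stability through passive damping. *ICLR*.

Nemirovski, A. (1992). Information-based complexity of linear operator equations. *Journal of Complexity* 8.

Pillaud-Vivien, L., Rudi, A. and Bach, F. (2018). Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*.

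*Preconditioning and momentum are all you need for high-dimensional linear regression* (2026). arXiv:2612.08755.

Tarrès, P. and Yao, Y. (2014). Online learning as stochastic approximation of regularization paths. *IEEE Transactions on Information Theory* 60.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Varre, A. and Flammarion, N. (2022). Accelerated SGD for non-strongly-convex least squares. *COLT*.

Varre, A., Pillaud-Vivien, L. and Flammarion, N. (2021). Last iterate convergence of SGD for least-squares in the interpolation regime. *NeurIPS*.

Velikanov, M. and Yarotsky, D. (2024). Tight convergence rate bounds for optimization under power law spectral conditions. *Journal of Machine Learning Research* 25.

Yarotsky, D. (2025). Corner gradient descent. arXiv preprint.

Yarotsky, D. and Velikanov, M. (2025). SGD with memory: fundamental properties and stochastic acceleration. *ICLR*.
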